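\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\nr}{nr}

\newtheorem*{thmLW}{Finiteness Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Stability Criteria in Dimensions Three and Four for Switched
Systems with a Common Non-strict Lyapunov Matrix}
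\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $K$ real $d\times d$ matrices with a common non-strict Lyapunov
matrix. Let $L(d,K)$ be the least length such that every such system is
absolutely stable as soon as all its products up to that length have
spectral radius less than $1$. We prove the following.
(1) $L(3,2)=4$. Six products suffice, and none of the six can be omitted.
The criterion of Dai, Huang and Xiao for this case uses the lengths
$1,\dots,6$ and $8$.
(2) $L(4,2)=12$.
(3) $L(3,K)$ has order exactly $K^3$.
(4) No polynomial bound holds in dimension four:
$2^{K^{1/6}}\le L(4,K)\le K^52^K$ for all large $K$.
(5) When a list of rational matrices is given together with a rational
non-strict Lyapunov matrix, deciding absolute stability is coNP-complete
for $d=3$ and PSPACE-complete for $d=4$.
\end{abstract}

\section{Introduction}

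\subsection{Motivations}
Let $\bS=\{S_1,\dots,S_K\}$ be a list of real $d\times d$ matrices, with
repetitions allowed. For a word $w=w_1\cdots w_n$ in the letters
$1,\dots,K$, put
\[
S_w=S_{w_n}\cdots S_{w_1},\qquad |w|=n.
\]
The system $\bS$ is \emph{absolutely stable} if
$S_{\sigma_n}\cdots S_{\sigma_1}\to0$ for every switching signal
$\sigma\colon\mathbb{N}\to\{1,\dots,K\}$. We assume throughout that $\bS$
has a \emph{common non-strict Lyapunov matrix}, that is, a symmetric
positive-definite $P$ with
\begin{equation}\label{lyap}
P-S_k^TPS_k\ge0\qquad(1\le k\le K).
\end{equation}
Every product then has spectral radius $\rho(S_w)\le1$, and a product with
$\rho(S_w)=1$ rules out absolute stability. The converse is due to
Lagarias and Wang.

\begin{thmLW}[\cite{LW}; see also {\cite[Theorem~5]{AJ}}]
If $\bS$ satisfies \eqref{lyap} and is not absolutely stable, so that its
joint spectral radius is $1$, then $\rho(S_w)=1$ for some nonempty word
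$w$ whose length is bounded in terms of $d$ and $K$.
\end{thmLW}

Hence there is a least integer $L(d,K)$ such that, for all systems of $K$
real $d\times d$ matrices satisfying \eqref{lyap},
\[
\bS\text{ is absolutely stable}\iff
\rho(S_w)<1\text{ whenever }1\le|w|\le L(d,K).
\]
This number is nondecreasing in $d$ and $K$. The bound of \cite{LW} is an
iterated exponential whose height grows with $d$. Ahmadi and Jungers
\cite{AJ} extended the theorem to piecewise algebraic Lyapunov functions.
For general matrices the joint spectral radius need not be attained by any
product \cite{BM}.

The closest earlier work is that of Dai, Huang and Xiao \cite{DHX}, who
gave short criteria for pairs satisfying \eqref{lyap}. They showed that
the lengths $1,2$ suffice when $d=2$, and that the lengths
$1,2,3,4,5,6,8$ suffice when $d=3$ \cite[Theorems~C and~D]{DHX}. Here we
find the optimal length for pairs in dimensions three and four. We also
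treat an arbitrary number of matrices in both dimensions.

\subsection{Absolute stability in dimension three}

\begin{thmA}
\begin{enumerate}
\item[(1)] A pair $\{S_1,S_2\}\subset\R^{3\times3}$ satisfying
\eqref{lyap} is absolutely stable if and only if $\rho(S_w)<1$ for
\[
w\in\{1,\ 2,\ 12,\ 112,\ 122,\ 1122\}.
\]
None of these six words can be omitted, and $L(3,2)=4$.
\item[(2)] For every $K\ge2$,
\[
\left\lfloor\frac{K+1}{3}\right\rfloor^3\le L(3,K)\le\binom{K+2}{3}.
\]
\end{enumerate}
\end{thmA}

As in \cite{LW,DHX}, we work with the subspaces on which products preserve
the Lyapunov norm. The proof of \cite[Theorem~D]{DHX} observes that two
occurrences of $11$, or of $22$, force a norm-preserving trajectory to
revisit a line. We apply this observation to all pairs $ij$ with $i\ge j$,
after a suitable numbering of the letters. A telescoping sum then replaces
the case analysis.

\subsection{Absolute stability in dimension four}

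\begin{thmB}
A pair $\{S_1,S_2\}\subset\R^{4\times4}$ satisfying \eqref{lyap} is
absolutely stable if and only if $\rho(S_w)<1$ for $1\le|w|\le12$. The
number $12$ cannot be lowered; that is, $L(4,2)=12$.
\end{thmB}

As $K$ grows, dimensions three and four behave differently.

\begin{thmC}
We have $L(4,K)\le K^52^K$ for all $K\ge2$, and $L(4,K)\ge2^{K^{1/6}}$ for
all sufficiently large $K$. The lower bound is witnessed by rational
matrices satisfying \eqref{lyap} with $P=I$.
\end{thmC}

By Theorems~A and~C and monotonicity in $d$, the function
$K\mapsto L(d,K)$ is bounded by a polynomial if and only if $d\le3$.

The lower bound in Theorem~C stores many bits in one rational point of a
circle, as parities of its valuations at Gaussian primes. The arithmetic
tools are classical: the spinor norm of a rotation \cite{OM} and the
factorization of Hurwitz quaternions \cite{CS}. Quaternions were used to
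encode computations, in a different way, by Bell and Potapov \cite{BP}.

\subsection{The cost of deciding absolute stability}
The joint spectral radius is NP-hard to approximate when the dimension is
part of the input \cite{TB}. Under \eqref{lyap}, our methods determine the
complexity of stability in the two fixed dimensions studied here.

\begin{thmD}
Fix $d$. Given rational $d\times d$ matrices $S_1,\dots,S_K$ and $P$
satisfying \eqref{lyap}, with $K$ part of the input and entries written in
binary, consider the problem of deciding whether $\bS$ is absolutely
stable. This problem is coNP-complete for $d=3$ and PSPACE-complete for
$d=4$. Both hardness statements hold with $P=I$.
\end{thmD}

\subsection{Outline}
Section~\ref{sec2} translates products of spectral radius $1$ into cycles
of subspaces. Section~\ref{sec3} proves the upper bounds in Theorems~A, B
and~C. Section~\ref{sec4} proves the lower bound in Theorem~C, and
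Section~\ref{sec5} proves Theorem~D. The examples of Section~\ref{sec6}
supply the lower bounds in Theorems~A and~B. Section~\ref{sec7} states
what is left open.

\section{Cycles of subspaces under a non-strict Lyapunov matrix}
\label{sec2}

After a change of coordinates we may assume $P=I$, so that every $S_k$ is
a contraction for the Euclidean norm. For a word $w$, let
\[
D(w)=\{x:\|S_wx\|=\|x\|\}=\ker(I-S_w^TS_w).
\]
This is a subspace on which $S_w$ is an isometry. Since norms never
increase,
\begin{equation}\label{concat}
D(uv)=\{x\in D(u):S_ux\in D(v)\}.
\end{equation}
For letters $i,j,k$ we write
\[
D_k=D(k),\qquad R_k=S_kD_k,\qquad V_{ij}=R_i\cap D_j.
\]
Lines and planes are always linear subspaces, and $[x]$ is the line
spanned by $x\ne0$.

Let $\varphi\colon U\to U'$ be a linear isometry between subspaces. By the
\emph{matrix of} $\varphi$ we mean the orthogonal projection onto $U$
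followed by $\varphi$. It is a contraction, and it preserves the norm
exactly on $U$.

\begin{defn}
A \emph{cycle of length} $n\ge1$ is an $n$-periodic sequence
$(\sigma_t,U_t)_{t\in\Z}$ of letters and nonzero subspaces such that
\[
U_{t-1}\subset D_{\sigma_t}\quad\text{and}\quad
S_{\sigma_t}U_{t-1}=U_t\qquad(t\in\Z).
\]
Its \emph{word} is $\sigma_1\cdots\sigma_n$.
\end{defn}

In a cycle all the $U_t$ have the same dimension, and
$U_t\subset V_{\sigma_t\sigma_{t+1}}$.

\begin{lem}\label{lem:cycle}
For a nonempty word $w$, the following are equivalent:
\textup{(a)} $\rho(S_w)=1$;
\textup{(b)} $D(w^d)\ne\{0\}$;
\textup{(c)} $w$ is the word of a cycle.
\end{lem}

\begin{proof}
If $D(w^d)=\{0\}$, then $\|S_w^d\|<1$. So (a) implies (b).

By \eqref{concat}, the chain
$\R^d\supset D(w)\supset D(w^2)\supset\cdots$ is constant as soon as two
consecutive terms agree. Hence $U=D(w^d)$ equals $D(w^{d+1})$. Therefore
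$S_w$ maps $U$ isometrically into itself, and so onto itself. Thus (b)
implies (c).

Under (c), $S_w$ restricts to an orthogonal map of $U_0$, which gives (a).
\end{proof}

By the Finiteness Theorem, $\bS$ is absolutely stable if and only if it
has no cycle. Moreover, $L(d,K)$ is the largest possible length of a
shortest cycle.

Call the pair of letters $ij$ \emph{free} if $\dim V_{ij}\ge d-1$.

\begin{lem}\label{lem:short}
Let $(\sigma_t,U_t)$ be a shortest cycle of $\bS$, of length $n$.
\begin{enumerate}
\item[(1)] The subspaces $U_0,\dots,U_{n-1}$ are distinct.
\item[(2)] If $n>K$, the letters can be renumbered so that $i<j$ for every
free pair $ij$.
\end{enumerate}
\end{lem}

\begin{proof}
If $U_s=U_t$ with $0\le s<t<n$, then $\sigma_{s+1}\cdots\sigma_t$ is the
word of a shorter cycle. This proves (1).

Let $n>K$. There is no cycle of length $1$, so
$\dim D_k=\dim R_k\le d-1$ for all $k$. A free pair $ij$ therefore has
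$R_i=D_j$. A simple circuit in the directed graph of free pairs would give
a cycle of length at most $K$. So this graph is acyclic, and a topological
ordering proves (2).
\end{proof}

\section{Absolute stability in dimensions three and four}\label{sec3}

In each proof of this section, $(\sigma_t,U_t)$ is a shortest cycle and
$n$ is its length. When $n>K$, the letters are numbered as in
Lemma~\ref{lem:short}(2). Occurrences are counted over one period.

\subsection{Any number of matrices in dimension three}

\begin{theorem}\label{thm:three}
For $d=3$, a shortest cycle has length at most $\binom{K+2}{3}$. If also
$K=2$, its word is a cyclic shift of one of $1,2,12,112,122,1122$.
\end{theorem}

\begin{proof}
Suppose $n>K$. If $\sigma_t\sigma_{t+1}=ij$ with $i\ge j$, then
$\dim V_{ij}\le1$, so $U_t=V_{ij}$. By Lemma~\ref{lem:short}(1), each such
pair occurs at most once. Periodicity now gives
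\[
n=\sum_{t=1}^n(1+\sigma_t-\sigma_{t+1})
\le\sum_{1\le j\le i\le K}(1+i-j)=\binom{K+2}{3},
\]
because the terms with $\sigma_t<\sigma_{t+1}$ are nonpositive. For $K=2$,
each of $11$, $22$, $21$ occurs at most once. So the cyclic word is
$1^a2^b$ with $a,b\in\{1,2\}$.

If $n\le K$, the length bound is trivial. The word of a shortest cycle is
not a proper power, since $\rho(A^m)=\rho(A)^m$. For $K=2$ this leaves
$1$, $2$ and $12$, up to shift.
\end{proof}

The spectral radius of a product is invariant under cyclic shifts, so this
proves the criterion and the upper bounds in Theorem~A.

\subsection{A pair of matrices in dimension four}
Let $d=4$ and $K=2$, and write
\[
A=S_1,\quad B=S_2,\qquad X=V_{11},\quad Y=V_{22},\quad Z=V_{21}.
\]
In any cycle, give the time $t$ the label $X$, $Y$ or $Z$ according as
$\sigma_t\sigma_{t+1}$ is $11$, $22$ or $21$. Then $U_t$ lies in the
subspace named by the label. Times with $\sigma_t\sigma_{t+1}=12$ have no
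label.

The passage from one labelled time to the next is one of eight
\emph{arrows}. The table gives the word applied along each of them.
\begin{equation}\label{arrows}
\begin{array}{c|ccc}
 &\text{to }X&\text{to }Y&\text{to }Z\\\hline
\text{from }X&1&12&12\\
\text{from }Y&\text{none}&2&2\\
\text{from }Z&1&12&12
\end{array}
\end{equation}

\begin{theorem}\label{thm:twelve}
For $d=4$ and $K=2$, a shortest cycle has length at most $12$.
\end{theorem}

\begin{proof}
Suppose $n\ge13$. Only the pair $12$ can be free, so $X,Y,Z$ have
dimension at most $2$.

Call an arrow \emph{repeated} if it occurs at least twice. By
Lemma~\ref{lem:short}(1), two occurrences start from distinct subspaces,
and these must span the source of the arrow. So the source and target of a
repeated arrow are planes, and its word maps the one isometrically onto
the other. A simple circuit of repeated arrows would then give a cycle of
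length at most $6$. Hence there is no such circuit.

In particular, the numbers $e_X,e_Y,e_Z$ of occurrences of the three loops
are at most $1$. Let $a,b,c$ count the arrows $X\to Z$, $Z\to Y$, $X\to Y$
respectively. Each label is entered as often as it is left. So $Z\to X$
occurs $a+c$ times and $Y\to Z$ occurs $b+c$ times. As there is no circuit
of repeated arrows, $a,b,c\le1$. Adding up the lengths in \eqref{arrows}
gives
\[
n=3a+3b+4c+e_X+e_Y+2e_Z.
\]
Since $n\ge13$, we get $a=b=c=e_Z=1$ and $e_X+e_Y\ge1$.

The arrows $Z\to X$ and $Y\to Z$ are thus repeated. So $X,Y,Z$ are planes,
and
\[
AZ=X,\qquad BY=Z.
\]
These planes are distinct, since otherwise there would be a cycle of
length at most $2$.

Let the loop at $Z$ run from time $t-1$ to time $t+1$. The time $t$ has no
label, and $U_t\subset AZ=X$. Also $BU_t\subset Z=BY$. The map $B$ is
injective on $D_2$, which contains both $U_t$ and $Y$, so $U_t\subset Y$.
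Consequently
\[
U_t\subset X\cap Y\subset D_1\cap R_2=Z,
\qquad\text{whence}\qquad U_t=X\cap Z=Y\cap Z.
\]

If the loop at $X$ starts at time $s$, then $AU_s\subset X=AZ$.
Injectivity of $A$ on $D_1$ gives $U_s=X\cap Z$. If the loop at $Y$ ends
at time $s$, then $U_s\subset Y\cap BY$, so $U_s=Y\cap Z$. One of these
two loops occurs. Hence $U_s=U_t$ for a labelled time $s$, which
contradicts Lemma~\ref{lem:short}(1).
\end{proof}

\subsection{Any number of matrices in dimension four}
For letters $i,j$ and a word $u=u_1\cdots u_m$, put
\[
E(i,u,j)=\{x\in V_{iu_1}\cap D(u):S_ux\in V_{u_mj}\}.
\]

\begin{theorem}\label{thm:four}
For $d=4$, a shortest cycle has length $n\le K^52^K$. If $n>K^3$, each of
its subspaces is a line of the form $S_vE(i,u,j)$ with $|u|\le K$ and
$|v|\le K^3$.
\end{theorem}

\begin{proof}
Assume $n>K^3$. Label the time $t$ by the pair $\sigma_t\sigma_{t+1}$
whenever this pair is not free. The corresponding space
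$V_{\sigma_t\sigma_{t+1}}$ has dimension at most $2$.

Let $s<t$ be consecutive labelled times. The word
$u=\sigma_{s+1}\cdots\sigma_t$ is strictly increasing. So $|u|\le K$, and
there are at most $K^22^K$ possible \emph{arrows}
$(\sigma_s,u,\sigma_{t+1})$. We have
$U_s\subset E(\sigma_s,u,\sigma_{t+1})$. Call the arrow \emph{thin} if the
latter space is a line. A thin arrow determines $U_s$, so it occurs at
most once.

If an arrow of the cycle is not thin, $S_u$ maps the plane
$V_{\sigma_s\sigma_{s+1}}$ isometrically onto $V_{\sigma_t\sigma_{t+1}}$.
Along $K^2$ consecutive arrows of this kind, some label would recur. That
would give a cycle of length at most $K^3$. So among any $K^2$ consecutive
arrows one is thin, and successive thin arrows start at most $K^3$ steps
apart. Both assertions follow.
\end{proof}

\section{Long cycles in dimension four}\label{sec4}

We first realize graphs labelled by rotations of $\R^3$ as systems in
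$\R^4$. We then use such graphs to simulate machines that operate on bits.

\subsection{From graphs of rotations to switched systems}
A \emph{rotation graph} is a finite directed multigraph on vertices
$1,\dots,m$ in which each edge $e$ carries
\begin{itemize}
\item a rotation $g_e\in SO(3,\Q)$ whose entries have denominators prime
to $5$, and
\item a rational subspace $G_e\subset\R^3$, called its \emph{guard}.
\end{itemize}
For a path $w=e_1\cdots e_n$, put $g_w=g_{e_n}\cdots g_{e_1}$ and
\[
G_w=\{x: g_{e_{t-1}}\cdots g_{e_1}x\in G_{e_t}\text{ for }1\le t\le n\}.
\]
We shall give each vertex its own hyperplane of $\R^4$. Any two
hyperplanes meet, so we must prevent cycles from jumping between vertices.

\begin{lem}\label{lem:embed}
Suppose that $\dim G_w\le1$ for every path $w$ of $N$ edges. Then there
are rational $4\times4$ contractions $S_e$, one for each edge, with this
property: $w$ is the word of a cycle if and only if $w$ is a closed path
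and $g_w$ maps some line in $G_w$ to itself. They can be computed in time
polynomial in $N$ and the size of the rotation graph.
\end{lem}

\begin{proof}
Identify $\R^3$ with $\C\times\R$. Let $T$ be the rotation in the plane of
the first and third coordinates with cosine $3/5$ and sine $4/5$. Put
$\Lambda_v=T^v(\C\times\{0\})$. The coordinates of a unit normal to
$\Lambda_v$ have least common denominator $5^v$, because $5$ does not
divide $(3+4\qi)^v=(2+\qi)^{2v}$.

For a nonempty path $w$ from $u$ to $v$, let
\[
E_w=\{x\in G_w\cap\Lambda_u:g_wx\in\Lambda_v\}.
\]
We claim that $\dim E_w\le1$. Otherwise $\Lambda_u\subset G_w$ and
$g_w\Lambda_u=\Lambda_v$. Both $g_w$ and its inverse have denominators
prime to $5$, so comparing unit normals gives $u=v$. But then
$\Lambda_u\subset G_{w^N}$, against the hypothesis.

Let $\mathcal F$ be the set of all lines $T^{-u}E_w$ and $T^{-v}g_wE_w$ in
$\C$, where $w$ ranges over the nonempty paths with $E_w\ne\{0\}$ and
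$u,v$ are the endpoints of $w$. If such a path has at least $N$ edges,
then $E_w=G_{w'}$ and $g_wE_w=g_{w''}G_{w''}$, where $w'$ and $w''$
consist of its first and last $N$ edges. So each line of $\mathcal F$
solves a rational linear system formed from at most $N$ edges and the
matrices $T,\dots,T^m$. By Cramer's rule it is spanned by an integer
vector of norm at most $H$. Here the integer $H$ has polynomially many
digits and can be computed from $N$ and the size of the graph. Distinct
lines of $\mathcal F$ therefore make an angle of at least $H^{-2}$.

Let $M=2mH^2$ and $\omega=(M+\qi)/(M-\qi)$, so that
$0<\arg\omega<1/(mH^2)$. For vertices $u\ne v$, the number $\omega^{u-v}$
is not real, and it carries no line of $\mathcal F$ to a line of
$\mathcal F$. Define rational isometric embeddings
$\iota_v\colon\R^3\to\C^2=\R^4$ by
\[
\iota_v\bigl(T^v(z,s)\bigr)=(\omega^vz,\ \omega^vs)
\qquad(z\in\C,\ s\in\R).
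\]
If $u\ne v$ and $\iota_ux=\iota_vy$, then
\begin{equation}\label{jump}
x=T^u(z,0),\qquad y=T^v(\omega^{u-v}z,0)\qquad\text{for some }z\in\C.
\end{equation}
For an edge $e$ from $u$ to $v$, let $S_e$ be the matrix of the isometry
$\iota_ux\mapsto\iota_vg_ex$, $x\in G_e$. It is rational and computable
in polynomial time.

Take a cycle and follow a nonzero vector of $U_0$ forwards and backwards
in time. Call $t$ a \emph{break} if the edge $\sigma_t$ does not end where
$\sigma_{t+1}$ begins. Suppose there is a break. Breaks then recur
periodically and cut the signal into finite nonempty paths. At each break
\eqref{jump} holds with $z\ne0$. So on each of these paths $w$ the vector
starts in $E_w$ and ends in $g_wE_w$. Hence at a break both $[z]$ and
$[\omega^{u-v}z]$ belong to $\mathcal F$, which is impossible.

The word $w$ of the cycle is thus a closed path, say at the vertex $u$. We
have $U_0=\iota_uU$ with $g_wU=U$ and $U\subset G_{w^N}$, so $U$ is a
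line. The converse is immediate from the definition of $S_e$.
\end{proof}

\subsection{Storing and reading bits}
Now identify $\R^3$ with the pure quaternions, and let
$\Pi=\C\qj=\qi^\perp$. A nonzero quaternion $q$, of reduced norm
$\nr(q)=q\bar q$, defines the rotation $g_q(x)=qxq^{-1}$. For complex
$u\ne0$,
\begin{equation}\label{rot}
g_u(z\qj)=(u/\bar u)\,z\qj.
\end{equation}

Fix $r\ge2$. Let $p_1<\dots<p_r$ be the first $r$ primes that exceed $5$
and are congruent to $5$ modulo $8$. By the prime number theorem for
progressions, $p_r=O(r\log r)$. Modulo each $p_b$, the number $-1$ is a
square and $2$ is not. Write $p_b=\pi_b\bar\pi_b$ in $\Z[\qi]$, and denote
valuations by $v_{p_b}$ and $v_{\pi_b}$.

For a nonzero rational vector $x=z\qj\in\Pi$, put
$\nu_b(x)=v_{\pi_b}(z)$. Call $x$ \emph{good at} $b$ if $\|x\|^2$ is a
$p_b$-adic unit and a quadratic nonresidue modulo $p_b$.

The parity of $\nu_b$ will be the $b$-th bit. The next lemma shows that a
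rotation $g_q$ changes it in a way that depends only on the square class
of $\nr(q)$, which is the spinor norm of $g_q$.

\begin{lem}\label{lem:parity}
Let $x,x'\in\Pi$ be rational, with $x$ good at $b$. If $g_qx=x'$ for a
nonzero rational quaternion $q$, then
\[
\nu_b(x')-\nu_b(x)\equiv v_{p_b}(\nr q)\pmod2.
\]
\end{lem}

\begin{proof}
Write $x=z\qj$ and $x'=z'\qj$. Since $|z'/z|=1$, we have $z'/z=u/\bar u$
with $u=1+z'/z$, or with $u=\qi$ if $z'=-z$. By \eqref{rot}, $u^{-1}q$
commutes with $x$. So $u^{-1}q=s+tx$ with $s,t\in\Q$. Its reduced norm
$s^2+t^2\|x\|^2$ has even valuation at $p_b$, because $-\|x\|^2$ is a unit
and a nonresidue. Therefore, modulo $2$,
\[
v_{p_b}(\nr q)\equiv v_{p_b}(u\bar u)
=v_{\pi_b}(u)+v_{\pi_b}(\bar u)
\equiv v_{\pi_b}(u/\bar u)=\nu_b(x')-\nu_b(x).\qedhere
\]
\end{proof}

For $\varepsilon\in\{0,1\}^r$, define
\[
x_\varepsilon=\prod_{c=1}^r(\pi_c/\bar\pi_c)^{\varepsilon_c}
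\cdot(\qj+\qk)\in\Pi,\qquad\text{so that }\|x_\varepsilon\|^2=2.
\]
Let $\mathcal O$ be the ring of Hurwitz quaternions. Put
$M_b=\prod_{c\ne b}p_c$ and
\[
\mathcal G_b=\bigl\{g_q:\ q\in\mathcal O,\ \ \nr q=3M_b^2,\ \
\langle g_q\qi,\qi\rangle\equiv-\tfrac13\pmod{p_b}\bigr\}.
\]
The congruence makes sense because the entries of $g_q$ have denominators
dividing $4\nr q$. The set $\mathcal G_b$ serves as a zero test for the
$b$-th bit.

\begin{lem}\label{lem:test}
\begin{enumerate}
\item[(1)] For $g\in\mathcal G_b$, the space $\Pi\cap g^{-1}\Pi$ is a
line. It is spanned by a rational vector $y$ that is good at $b$ and has
$\nu_b(y)=0$.
\item[(2)] If $\varepsilon_b=0$, some element of $\mathcal G_b$ fixes
$x_\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The cross product $y=\qi\times g^{-1}\qi$ is $p_b$-integral, and
\[
\|y\|^2=1-\langle g\qi,\qi\rangle^2\equiv8/9\pmod{p_b}.
\]
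So $y\ne0$, it spans $\Pi\cap g^{-1}\Pi$, and it is good at $b$. Write
$y=z\qj$. Both $z$ and $\bar z$ are integral at $\pi_b$, and their product
is a unit. Hence $\nu_b(y)=0$.

(2) The quaternion $q=M_b(1+x_\varepsilon)$ has integer coordinates and
reduced norm $3M_b^2$. It commutes with $x_\varepsilon$. Since
$\qi\perp x_\varepsilon$,
\[
\langle g_q\qi,\qi\rangle
=\frac{1-\|x_\varepsilon\|^2}{1+\|x_\varepsilon\|^2}=-\frac13.\qedhere
\]
\end{proof}

The whole set $\mathcal G_b$ is produced by a graph of size polynomial in
$r$.

\begin{lem}\label{lem:gadget}
In time polynomial in $r$ one can construct a layered rotation graph with
layers $0,\dots,2r-1$, with $O(rp_r^3)$ edges, and with all guards equal
to $\R^3$, which has the following property. The rotations $g_w$ of the
paths from a specified start vertex in the first layer to specified final
vertices in the last layer form exactly the set $\mathcal G_b$.
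\end{lem}

\begin{proof}
We use two classical facts \cite[Chapter~5]{CS}. Every left ideal of
$\mathcal O$ is principal, and for an odd prime $p$ there are $24(p+1)$
elements of reduced norm $p$.

If an odd prime $p$ divides $\nr q$, then $q\in\mathcal O$ has a right
factor of reduced norm $p$. For $q\in p\mathcal O$, write $p=\bar aa$.
Otherwise write $\mathcal Oq+\mathcal Op=\mathcal Oa$. Every element of
this ideal has reduced norm divisible by $p$, and $\nr a$ is a proper
divisor of $p^2$. So $\nr a=p$.

Write $3M_b^2=n_1\cdots n_l$ as a product of $l=2r-1$ primes. By
induction, the elements of $\mathcal O$ of reduced norm $3M_b^2$ are
exactly the products $q_l\cdots q_1$ with $q_t\in\mathcal O$ and
$\nr q_t=n_t$.

Take as vertices the pairs $(t,\xi)$ with $0\le t\le l$,
$\xi\in\mathbb F_{p_b}^3$ and $\langle\xi,\xi\rangle=1$. Each layer has at
most $2p_b^2$ vertices. For every $q\in\mathcal O$ of reduced norm $n_t$,
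join $(t-1,\xi)$ to $(t,\,g_q\xi\bmod p_b)$ by an edge carrying $g_q$. The
start vertex is $(0,\qi)$. The final vertices are the $(l,\xi)$ with
$\langle\xi,\qi\rangle=-1/3$ in $\mathbb F_{p_b}$.
\end{proof}

\subsection{Simulation of bit machines}
A \emph{machine with $r$ bits} is a finite directed multigraph whose edges
have labels $+b$ or $-b$, with $1\le b\le r$. We call its vertices
\emph{states} and its edges \emph{instructions}. A configuration consists
of a state and a vector $\varepsilon\in\{0,1\}^r$. The instruction $+b$
requires $\varepsilon_b=0$ and sets this bit to $1$. The instruction $-b$
requires $\varepsilon_b=1$ and sets it to $0$. A \emph{closed run} is a
nonempty run that returns to its initial configuration.

\begin{prop}\label{prop:sim}
From a machine with $r\ge2$ bits and $h$ instructions one can compute, in
time polynomial in $r$ and the size of the machine, a system of
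$O(hr^4\log^3r)$ rational $4\times4$ contractions such that:
\begin{enumerate}
\item[(1)] if the machine has a closed run, the system has a cycle;
\item[(2)] if the system has a cycle of length $n$, the machine has a
closed run of at most $n$ instructions.
\end{enumerate}
\end{prop}

\begin{proof}
Replace each instruction $\pm b$ from $s$ to $s'$ by its own copy of the
graph of Lemma~\ref{lem:gadget}. Add an entry edge from $s$ to the start
vertex, and exit edges from the final vertices to $s'$. Entry and exit
edges have guard $\Pi$. For $+b$, the entry edge carries the identity and
the exit edges carry $g_{\pi_b}$. For $-b$, the entry edge carries
$g_{\pi_b}^{-1}$ and the exit edges carry the identity.

A \emph{passage} is a path $w$ from $s$ to $s'$ through one copy. It has
$2r+1$ edges. For some $g\in\mathcal G_b$, with $y$ as in
Lemma~\ref{lem:test}(1), it satisfies
\begin{equation}\label{passage}
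\begin{aligned}
g_w&=g_{\pi_b}\,g, & G_w&=[y] &&\text{for }+b,\\
g_w&=g\,g_{\pi_b}^{-1}, & G_w&=[g_{\pi_b}y] &&\text{for }-b.
\end{aligned}
\end{equation}
Every $g\in\mathcal G_b$ arises from some passage through the copy. Each
path of $4r+2$ edges contains a passage. So Lemma~\ref{lem:embed} applies
with $N=4r+2$, and it gives a system of the stated size.

(1) Suppose an instruction takes $\varepsilon$ to $\varepsilon'$. By
Lemma~\ref{lem:test}(2) and \eqref{rot}, some passage $w$ through its copy
has $x_\varepsilon\in G_w$ and $g_wx_\varepsilon=x_{\varepsilon'}$. A
closed run therefore gives a cycle.

(2) After a cyclic shift, the word of the cycle is a concatenation of
$l\le n$ passages. By \eqref{passage}, its invariant line is rational.
Choose a rational vector $x^{(0)}$ on this line, scaled so that
$\|x^{(0)}\|^2$ is a squarefree positive integer. Let $x^{(t)}\in\Pi$ be
its image after $t$ passages. These vectors all have the same norm, and
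$x^{(l)}=\pm x^{(0)}$.

Suppose the $t$-th passage belongs to an instruction $\pm b$. By
\eqref{passage}, $x^{(t-1)}$ equals $\lambda y$ or $\lambda g_{\pi_b}y$
respectively, with $\lambda\in\Q$. The number $\lambda^2\|y\|^2$ is a
squarefree integer, and $\|y\|^2$ is a $p_b$-adic unit. So $\lambda$ is a
$p_b$-adic unit. It follows that all of $x^{(0)},\dots,x^{(l)}$ are good
at $b$, and that
\begin{equation}\label{enabled}
\nu_b(x^{(t-1)})=0\ \text{ for }+b,\qquad
\nu_b(x^{(t-1)})=1\ \text{ for }-b.
\end{equation}

For each index $c$ that appears among the instructions of the cycle, let
$\varepsilon^{(t)}_c=\nu_c(x^{(t)})\bmod2$. Set all other bits to $0$. A
passage for $\pm b$ has $g_w=g_q$ with $\nr q=3M_b^2p_b^{\pm1}$. By
Lemma~\ref{lem:parity}, it flips the bit $b$ and no other. By
\eqref{enabled}, that bit has the required value beforehand. Hence
$\varepsilon^{(0)},\dots,\varepsilon^{(l)}=\varepsilon^{(0)}$ are the bit
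vectors of a closed run.
\end{proof}

\begin{proof}[Proof of Theorem C]
The upper bound is Theorem~\ref{thm:four}. For the lower bound, take
states $s_1,\dots,s_r$ and the $2r$ instructions
\[
s_b\xrightarrow{\ +b\ }s_1,\qquad s_b\xrightarrow{\ -b\ }s_{b+1}
\qquad(1\le b\le r,\ \ s_{r+1}=s_1).
\]
Exactly one instruction applies in each configuration, so there is a
closed run. Every closed run visits $s_1$. Between successive visits, the
number $\sum_b\varepsilon_b2^{b-1}$ increases by $1$ modulo $2^r$. So
every closed run has at least $2^r$ instructions.

Proposition~\ref{prop:sim} gives $O(r^5\log^3r)$ rational contractions
that have a cycle, but none of length less than $2^r$. For large $K$ and
$r=\lceil K^{1/6}\rceil$, their number is at most $K$.
\end{proof}

\section{The complexity of absolute stability}\label{sec5}

\begin{proof}[Proof of Theorem D]
In the original coordinates, $D(w)=\ker(P-S_w^TPS_w)$. So the spaces
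$D(w)$, $V_{ij}$ and $E(i,u,j)$ are rational. They can be computed in time
polynomial in the input size and the lengths of the words. By
Lemma~\ref{lem:cycle}(b), the condition $\rho(S_w)=1$ can be tested within
the same bound.

\emph{Membership for $d=3$.} By Theorem~\ref{thm:three}, a word of length
at most $\binom{K+2}{3}$ certifies the failure of absolute stability.

\emph{Membership for $d=4$.} First test all words of length at most $K^3$,
which takes polynomial space. Suppose none of them is the word of a cycle.
If a cycle exists, then by Theorem~\ref{thm:four} a shortest one consists
of lines spanned by integer vectors of polynomial bit size. A
nondeterministic algorithm guesses $U_0$ and then the letters one at a
time. It checks $U_{t-1}\subset D_{\sigma_t}$, stores only $U_0$ and the
current line, and accepts on returning to $U_0$. It rejects if the size
bound is exceeded. By Savitch's theorem the problem is in PSPACE.

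\emph{Hardness for $d=4$.} Take a deterministic polynomial-space Turing
machine that always halts, together with an input. We build a bit machine
of polynomial size. Its bits hold the tape and a binary clock large enough
for the computation. Its states hold the control state and the head
position. The sequence $+b,-b$ tests that a bit is $0$, and $-b,+b$ tests
that it is $1$. So the bit machine can read, branch and write.

In each round it increments the clock and simulates one step. It stops on
rejection, on an invalid tape symbol, or on clock overflow. On acceptance
it resets all bits and its state to the initial configuration, with clock
zero. Ordinary rounds increase the clock, so a closed run must contain a
reset. From one reset to the next it follows the true computation. Hence a
closed run exists if and only if the input is accepted. Now apply
Proposition~\ref{prop:sim}, and recall that PSPACE is closed under
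complement.

\emph{Hardness for $d=3$.} We reduce from the NP-complete problem
\textsc{Exact Cover} \cite{Karp}. Given
$C_1,\dots,C_m\subset\{1,\dots,r\}$, it asks whether some subfamily
partitions $\{1,\dots,r\}$. With the Gaussian primes of
Section~\ref{sec4}, put
\[
u_v=\prod_{b\in C_v}\frac{\pi_b}{\bar\pi_b},\qquad
u=\prod_{b=1}^r\frac{\pi_b}{\bar\pi_b},\qquad
\zeta=\frac{2+\qi}{2-\qi}.
\]
By unique factorization, $\prod_{v\in J}u_v=\pm u$ exactly when $J$
indexes a partition.

For $1\le v\le m+1$, define a rational isometric embedding
$\iota_v\colon\C\to\R\times\C$ by
\[
\iota_v\bigl(\zeta^v(s+t\qi)\bigr)=(s,\ t\zeta^v)\qquad(s,t\in\R).
\]
The number $\zeta$ is not a root of unity. So any two of the planes
$\iota_v\C$ meet exactly in the line $W=\R\times\{0\}$, and
$W=\iota_v[\zeta^v]$ for every $v$. Our system consists of the matrices of
the isometries
\[
\iota_vz\mapsto\iota_{v+1}z,\qquad
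\iota_vz\mapsto\iota_{v+1}(u_vz)\qquad(z\in\C,\ 1\le v\le m),
\]
and of the \emph{return map} $\iota_{m+1}z\mapsto\iota_1(z/u)$, which is
defined only for $z\in[u]$.

As long as $U_t\ne W$, a cycle passes through the planes in their cyclic
order. Suppose a cycle visits $W$, and consider the stretch between two
consecutive visits. It begins at $[\zeta^v]$ in the coordinate of some
plane $v$, and it ends at $[\zeta^{v'}]$ in some plane $v'$. All the
multipliers have valuation $0$ at $2+\qi$. So the unit vectors of the
current line have valuation $v$ throughout the stretch. Hence $v'=v$, and
the stretch uses the return map. This is impossible, since $\pm u$ have
valuation $0\ne v$.

Thus no cycle visits $W$. A cycle therefore exists if and only if some
product $\prod_{v\in J}u_v$ equals $\pm u$. So the system is absolutely
stable exactly when there is no exact cover.
\end{proof}

\section{Examples}\label{sec6}

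The following examples complete the proofs of Theorems~A and~B. All of
them have $P=I$.

\begin{example}[Each of the six words is needed]
Let $w$ be one of $1,2,12,112,122$, and let $n=|w|$. Let $e_1,e_2,e_3$ be
the standard basis. For $t\le n$ with $w_t=k$, put $S_ke_t=e_{t+1}$, with
the index taken modulo $n$. Let $S_k$ annihilate the other basis vectors.
Then $\rho(S_w)=1$. A product $S_v$ is nilpotent unless $vvv\cdots$ is a
shift of $www\cdots$. So the other five words have spectral radius $0$.

For $w=1122$, let $Q$ be the quarter turn about the third axis, and put
$x_t=Q^t(1,0,1)^T$. Any three of $x_0,\dots,x_3$ are independent. Let
$S_1$ and $S_2$ be the matrices of the restrictions of $Q$ to
$\spn(x_0,x_1)$ and $\spn(x_2,x_3)$. Then
\[
V_{11}=[x_1],\quad V_{12}=[x_2],\quad V_{22}=[x_3],\quad V_{21}=[x_0].
\]
Every cycle consists of these lines, and each of them lies in exactly one
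of $D_1,D_2$. So the words of cycles are precisely the cyclic shifts of
the powers of $1122$. With Theorem~\ref{thm:three}, this proves
Theorem~A(1).
\end{example}

\begin{example}[Cubic length in dimension three]
For $N\ge1$ we construct $3N-1$ matrices whose shortest cycle has length
$N^3+N$. The configuration is formed by tangent planes of a circular cone,
as in a Poncelet grid \cite{Sch}.

Let $Q$ be the rotation through one radian about the third axis, and put
\[
H_i=\{x\in\R^3:x_1\cos i+x_2\sin i=x_3\},\qquad
\ell_{i,j}=H_i\cap H_j\quad(i,j\in\Z,\ i\ne j).
\]
No three of these planes share a line, since no three points of a circle
are collinear. Also $QH_i=H_{i+1}$ and $Q\ell_{i,j}=\ell_{i+1,j+1}$. Call
$\ell_{i,j}$ \emph{special} if $0\le i,j\le2N$.

Fix a linear isometry $\gamma\colon\C\to H_0$, and let
$F=\{\gamma^{-1}\ell_{0,m}:0<|m|\le2N\}$. Since $F$ is finite, there are
unit complex numbers $\zeta_0,\dots,\zeta_{N-1}$ such that the sets of
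lines $\zeta_c^{-1}F$ are pairwise disjoint. For $0\le i<2N$, give $H_i$
the coordinate
\[
\gamma_i(z)=Q^i\gamma(\zeta_{\lfloor i/2\rfloor}z).
\]
In this coordinate the special lines of $H_i$ belong to
$\zeta_{\lfloor i/2\rfloor}^{-1}F$. Arrange the planes in the order
\begin{equation}\label{list}
H_0,\ H_2,\ \dots,\ H_{2N-2},\ H_1,\ H_3,\ \dots,\ H_{2N-1}.
\end{equation}
The system consists of the matrices of the following isometries.
\begin{itemize}
\item There are $2N-1$ \emph{chain maps}
$\gamma_{i'}\gamma_i^{-1}\colon H_i\to H_{i'}$, where $H_{i'}$ is the
successor of $H_i$ in \eqref{list}.
\item There are $N$ \emph{links} $\ell_{2N-m,2N}\to\ell_{0,m'}$, where
$m,m'\in\{1,3,\dots,2N-1\}$ and $m'\equiv m+2\pmod{2N}$.
\end{itemize}

A subspace of a cycle that is not a special line lies in only one plane of
\eqref{list}, and no link applies to it. It can only move forward in that
list. So every cycle contains a special line.

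Suppose a cycle leaves a special line $\ell$ by the chain map defined on
$H_i$. It then moves along \eqref{list} with constant coordinate until it
meets a special line again. By the choice of the $\zeta_c$, this requires
$i$ to be even, and it happens in $H_{i+1}$. The line reached is $Q\ell$,
after exactly $N$ steps.

Since $Q$ raises indices, every cycle uses a link. It thus reaches some
$\ell_{0,m}$ with $m$ odd. For $0\le s<2N-m$, the line $\ell_{s,s+m}$ is
not the domain of a link, and it has exactly one even index. So it leads
to $\ell_{s+1,s+m+1}$ in $N$ steps. At $\ell_{2N-m,2N}$ the only even
index is $2N$, which carries no chain map, so the link must be taken.

This forced route is a cycle. It closes only after running through all odd
$m$, and its length is
\[
\sum_{m=1,3,\dots,2N-1}\bigl(N(2N-m)+1\bigr)=N^3+N.
\]
Taking $N=\lfloor(K+1)/3\rfloor$ completes the proof of Theorem~A(2).
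\end{example}

\begin{example}[Length twelve in dimension four]
Let $p,\xi,\eta,\zeta$ be unit vectors of $\R^4$ that are mutually
orthogonal, except that $\langle\xi,\eta\rangle=-1/5$. Let
$\alpha\in(0,\pi/4)$ satisfy $\cos^2\alpha=2/3$. Then
\[
\cos2\alpha=\tfrac13,\qquad\cos3\alpha=-\tfrac13\cos\alpha,\qquad
\sin3\alpha=\tfrac53\sin\alpha.
\]
Put $X=\spn(p,\xi)$, $Y=\spn(p,\eta)$, $Z=\spn(p,\zeta)$, and
\[
x_k=p\cos k\alpha+\xi\sin k\alpha,\quad
y_k=p\cos k\alpha+\eta\sin k\alpha,\quad
z_k=p\cos k\alpha+\zeta\sin k\alpha.
\]
In each of the three planes, the vectors with $-2\le k\le2$ span distinct
lines. We have
\begin{align*}
\langle z_0,z_1\rangle&=\cos\alpha=\langle x_1,x_2\rangle,\\
\langle z_0,x_2\rangle&=\tfrac13=\tfrac29+\tfrac19
 =\langle x_1,-y_3\rangle,\\
\langle z_1,x_2\rangle&=\tfrac13\cos\alpha
 =\bigl(\tfrac19+\tfrac29\bigr)\cos\alpha=\langle x_2,-y_3\rangle.
\end{align*}
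So $(z_0,z_1,x_2)\mapsto(x_1,x_2,-y_3)$ defines an isometry $X+Z\to X+Y$.
Let $A$ be its matrix. Let $J$ be the orthogonal involution that fixes
$p$, exchanges $\xi$ and $\eta$, and negates $\zeta$. Then $B=JA^TJ$ is
the matrix of an isometry $X+Y\to Y+Z$. For $S_1=A$ and $S_2=B$ we have
$V_{11}=X$, $V_{22}=Y$, $V_{21}=Z$, and
\[
Az_k=x_{k+1},\qquad Ax_2=-y_3,\qquad By_k=z_{1-k},\qquad Bx_3=-y_2.
\]

Put $\lambda=2\cos\alpha$ and $\mu=\lambda^2-1$. The recurrence
$x_{k+1}+x_{k-1}=\lambda x_k$ gives $\lambda x_{-1}=\mu p-x_2$ and
$x_3=\mu x_1-\lambda p$. The same identities hold for the $y_k$. Hence
\[
\lambda Ax_{-1}=\mu x_1+y_3=x_3+\mu y_1,\qquad
\lambda BAx_{-1}=-y_2+\mu p=\lambda y_{-1}.
\]
We now know $BA$ on a basis of $X$ and on a basis of $Z$:
\[
BAx_{-1}=y_{-1},\quad BAx_2=-z_{-2},\qquad
BAz_2=-y_2,\quad BAz_{-1}=z_1.
\]
None of these four images lies in $Y\cap Z=[p]$. So each of the four
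arrows in \eqref{arrows} with word $12$ can be taken along only one line:
\[
[x_{-1}]\to[y_{-1}],\quad[x_2]\to[z_{-2}],\quad
[z_2]\to[y_2],\quad[z_{-1}]\to[z_1].
\]

Since $AZ=X$, the loop at $X$ must start in $X\cap Z$. It is therefore
$[x_0]\to[x_1]$. Since $BY=Z$, the loop at $Y$ must end in $Y\cap Z$. It
is therefore $[y_1]\to[y_0]$. No arrow leaves $X$ at $[x_1]$, and no arrow
enters $Y$ at $[y_1]$. So neither loop occurs in a cycle.

Every cycle thus visits the label $Z$. The only possible passages from one
visit to the next are
\[
[z_{-1}]\xrightarrow{\ 12\ }[z_1]\xrightarrow{\ 112\ }[z_{-2}]
\xrightarrow{\ 1122\ }[z_2]\xrightarrow{\ 122\ }[z_{-1}].
\]
They form a cycle of length $12$. The four lines are distinct, so there is
no shorter cycle. With Theorem~\ref{thm:twelve}, this proves Theorem~B.
\end{example}

\section{Concluding remarks}\label{sec7}

Under condition \eqref{lyap}, the optimal test length for a pair of
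matrices is $4$ in dimension three and $12$ in dimension four. For $K$
matrices, it is of cubic order in dimension three. In dimension four it is
superpolynomial and at most exponential.

Two gaps remain in these estimates. Theorem~A places $L(3,K)/K^3$
asymptotically between $1/27$ and $1/6$, and we have not determined the
best constant. Theorem~C leaves the order of $\log L(4,K)$ between
$K^{1/6}$ and $K$. This suggests the following question.

\medskip
\noindent\textbf{Problem.} Is there a constant $c>0$ such that
$L(4,K)\ge2^{cK}$ for all large $K$?

\end{document}
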